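# Polynomial-Time Learning of Refinement HMM Taggers from Label Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm that learns to label sequences of a given length drawn from an arbitrary refinement HMM, provided it may query a teacher during training. It needs no rank or singular value condition and no hand-designed features. If the teacher samples labels from the true posterior, the learned tagger is Bayes optimal up to $\epsilon$. If the teacher is any other black-box tagger and labeled samples are available, the learned tagger matches its accuracy up to $\epsilon$. The teacher is never consulted at test time. Both results follow from a general theorem: from samples of any low-rank distribution over strings, one can efficiently build a stand-alone model that passes a black-box test, even a test that depends on the model.

## 1 Introduction

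Suppose we wish to predict labels $a_1\dots a_N$ from observations $x_1\dots x_N$. A refinement HMM (R-HMM) models this task by pairing each label with a hidden state. Stratos et al. (2013) give a spectral algorithm for R-HMMs. It is consistent when the user supplies feature functions whose expectations given the hidden state have full rank, and their experiments show that the choice of features matters. Labeled samples alone are unlikely to yield suitable features in general, because R-HMMs can encode parity with noise.

Our starting point is a property of their algorithm: *the features are never evaluated at test time*. They are used to estimate moments and then discarded. A feature may therefore be as expensive as we like. It may even ask an annotator, or a much larger tagger, to label a sequence.

In this paper, we show that such queries remove every condition on the R-HMM. Given labeled samples and query access to any tagger, we construct in polynomial time a stand-alone tagger whose error is at most $\epsilon$ larger (theorem 7.1). An annotator that samples from the true posterior yields Bayes-optimal accuracy up to $\epsilon$ (corollary 7.1). The queries are synthetic sequences, but the guarantee depends only on the teacher's quality on real ones.

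The same method distills language models. If the data have low rank and we can evaluate an arbitrary teacher model, we obtain a stand-alone model whose cross-entropy is at most $\epsilon$ larger (theorem 7.2).

The results are theoretical, and we have not optimized the polynomials. The learned model is a table of moments together with a least-squares inference procedure, and is not itself an R-HMM.

## 2 Related Work

Spectral algorithms learn latent-variable models from samples under conditions on singular values (Hsu et al., 2012; Cohen et al., 2012; Stratos et al., 2013). Without conditions, the problem is at least as hard as learning parity with noise (Kearns et al., 1994; Mossel and Roch, 2005).

Queries avoid this barrier for deterministic automata (Angluin, 1987) and for weighted automata with exact values (Beimel et al., 2000). Kakade et al. (2023) study HMMs with an oracle that continues any prefix, and Liu and Moitra (2025) learn every low-rank distribution from that oracle. Golowich et al. (2025) learn models of approximately low logit rank from logit queries.

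In all of these works, the queried function itself has low-rank structure. A label posterior is a *ratio* of two low-rank functions, and label queries need not reveal the denominator. Our teacher need have no structure at all. In this respect our result is closer to that of Goldreich and Levin (1989), who recover a parity from any predictor correlated with it. Training a simple sequence model from a complex one is a familiar practice (Liang et al., 2008; Ayache et al., 2018), but we know of no published polynomial-time guarantee for arbitrary R-HMMs.

Boosting can produce a model that passes a family of tests (Trevisan et al., 2009; Dwork et al., 2021), and we follow Gopalan et al. (2023) in deriving loss guarantees from such a property. The boosted model calls the tests, however, so here it would call the teacher.

We borrow several other ideas. Golowich et al. (2025) solve a convex program along a whole prefix and add futures under a determinant potential, a tool also used for linear bandits (Abbasi-Yadkori et al., 2011). Our splicing of prefixes and suffixes resembles the counterexample analysis of Rivest and Schapire (1993).

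## 3 The Learning Problem

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $[[\cdot]]$ for an indicator, and $\mathbf 1_b$ for the standard basis vector indexed by $b$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The positive and negative parts of a vector $z$ are $z^+$ and $z^-$.

We consider strings $y=y_1\dots y_L$ with $L\ge2$. Each position has its own alphabet of at most $d$ symbols. For a distribution $P$ and a prefix $u$, $P(u)$ is the probability that the string begins with $u$.

### 3.2 R-HMMs and Low-Rank Distributions

An R-HMM has labels $[l]$, hidden states $[m]$ and observations $[n]$. In terms of its initial, emission, transition and stopping probabilities,

$$p(a,x)=\sum_{h_1\dots h_N}\pi(a_1,h_1)\prod_{i=1}^N o(x_i|a_i,h_i)\prod_{i=1}^{N-1}t(a_{i+1},h_{i+1}|a_i,h_i)\;f(*|a_N,h_N).$$

We condition throughout on a fixed length $N$. Different lengths can be treated separately.

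A distribution $P$ over strings has *rank at most $r$* if, for each $t$, the matrix $P(uv)$ indexed by prefixes $u$ of length $t$ and suffixes $v$ has rank at most $r$.

For each $i$, the distribution of the string $x_1\dots x_N\,a_i$ under an R-HMM has rank at most $l^2m$. This is because the prefix and suffix at position $t$ interact only through $(a_t,h_t)$ and, if $i\le t$, through $a_i$.

The analysis uses the following standard representation, with observable operators (Jaeger, 2000) written in a barycentric basis (Awerbuch and Kleinberg, 2004). The algorithm does not know it.

**Proposition 3.1.** *If $P$ has rank at most $r$, there are $\alpha_t(u),\beta_t(v)\in\mathbb R^r$ and $A_{t,b}\in\mathbb R^{r\times r}$ such that*

$$P(uv)=\beta_t(v)^\top\alpha_t(u),\qquad \alpha_t(ub)=A_{t,b}\,\alpha_{t-1}(u),\qquad \beta_{t-1}(bv)=A_{t,b}^\top\,\beta_t(v).$$

*Moreover $\sum_u\|\alpha_t(u)\|$, $\sum_v\|\beta_t(v)\|$ and $\|A_{t,b}\|$ are all at most $r$.*

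All proofs are in the appendix.

### 3.3 Tests and Critics

A *test* $\tau$ is a possibly randomized procedure mapping strings to $[-1,1]$, with independent randomness in each run. Inside sums, $\tau(y)$ denotes its mean on $y$.

A *critic* assigns a test $\tau_Q$ to each model $Q$. The *gap* of $Q$ is

$$\big|\mathbf E_P[\tau_Q]-\mathbf E_Q[\tau_Q]\big|.$$

The learner may sample from $P$. It may also run $\tau_Q$, at unit cost, for any $Q$ it has built. It must output a model with small gap that can be evaluated without the critic.

## 4 The Least-Squares Forward Algorithm

A model is specified by two numbers $\lambda,\nu>0$ and by matrices $\hat H_s$ for $1\le s<L$ and $\hat H_{s,b}$ for $1\le s\le L$ and each symbol $b$. Each $\hat H_{1,b}$ has a single column. Figure 1 defines the distribution $Q$ recursively.

> **Input:** a prefix $u$ of length $t<L$. **Output:** $Q(\cdot|u)$.
>
> **[Fit]** Let $q_s=Q(u_s|u_{<s})$ for $s\le t$, and let $c_0=1$. Find the vectors $c_1\dots c_t$ that minimize
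> $$\sum_{s=1}^t\Big(\|c_s\|^2+\frac{\|e_s\|^2}{\lambda^2}\Big),\qquad\text{where } e_s=\frac{\hat H_{s,u_s}c_{s-1}}{q_s}-\hat H_sc_s .$$
> Let $J(u)$ be the square root of the minimum.
>
> **[Predict]** For each symbol $b$, let $z_b(u)$ be the first entry of $\hat H_{t+1,b}\,c_t$.
>
> **[Round]** Let $\bar z=z^+/\|z^+\|_1$, or the uniform distribution if $z^+=0$. Return a distribution within $\ell_1$ distance $4d\nu$ of $\bar z$ whose entries are positive multiples of $\nu$.

Figure 1: The least-squares forward algorithm.

We will take $1/\nu$ to be an integer larger than $d$. To round over $d'$ symbols, form the entries $\nu+(1-d'\nu)\bar z_b$, round each down to a multiple of $\nu$, and give the remainder to the first symbol.

Evaluating or sampling a string requires $L$ least-squares problems. All the vectors $c_s$ are refitted when a symbol is appended, so we write $c_s(u)$ when the prefix matters. Appending a symbol only adds nonnegative terms to the objective, so $J$ is nondecreasing along a string.

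## 5 Construction of the Feature Functions

In this section, we derive new features from a model $Q$. We show that $Q$ has small gap unless these features are likely to carry information that the existing ones lack.

### 5.1 Observable Blocks

At position $s$ we keep a vector $\psi_s(y_{\le s})$ of *past features* and a vector $\phi_s(y_{>s})$ of *future features*. Features may be randomized. The first entry of each vector is the constant 1, and $\psi_0$ and $\phi_L$ have no other entry. The matrices in figure 1 are empirical estimates of

$$H_s=\mathbf E_P[\phi_s\psi_s^\top],\qquad H_{s,b}=\mathbf E_P\big[[[y_s=b]]\,\phi_s\psi_{s-1}^\top\big].$$

Define $V_s=\sum_u\alpha_s(u)\mathbf E[\psi_s(u)]^\top$ and $W_s=\sum_v\beta_s(v)\mathbf E[\phi_s(v)]^\top$. Each has $r$ rows and one column per feature. By proposition 3.1,

$$H_s=W_s^\top V_s,\qquad H_{s,b}=W_s^\top A_{s,b}V_{s-1}.\tag{1}$$

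Fix an accuracy $\epsilon\in(0,1)$ and a number of rounds $K$. We set the following constants, in order:

$$\nu=\frac1{\lceil 64Ld/\epsilon\rceil},\quad \zeta=\frac{\epsilon}{64L},\quad B=\Big\lceil\frac{28Lr}{\epsilon}\Big\rceil,\quad C=\frac{8r^2LK}{\nu},\quad M=\Big\lceil\frac{8LrCB}{\zeta}\Big\rceil,$$

$$\theta=\frac{\zeta}{8LC},\quad \lambda=\frac{\zeta\theta}{4LrB},\quad \eta=\frac{\nu\lambda}{2d},\quad D=12dLMK,\quad U=rD^2,\quad \kappa=\frac{\nu\lambda}{2drU}.$$

These numbers and their inverses are polynomially bounded in $L,d,r,K,1/\epsilon$. Every feature vector will have at most $D$ entries, each at most $D$ in absolute value. Hence $\|V_s\|_F,\|W_s\|_F\le U$.

We measure how new a feature is against the matrices

$$\Lambda_s=V_sV_s^\top+\kappa^2I,\qquad \Gamma_s=W_sW_s^\top+\theta^2I .$$

**Condition 5.1** For all $s$ and $b$, $\|\hat H_s-H_s\|\le\eta$, $\|\hat H_{s,b}-H_{s,b}\|\le\eta$ and $\|V_s\|_F\le4rLK$.

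The conditions in this section are not assumptions on $P$. We will show that the algorithm reaches a round in which they hold.

### 5.2 Features of the Past

Run the fit of figure 1 on a prefix $y$ of length $L-1$. For $1\le s<L$, define

$$g_s(y)=\frac1{J(y)}\Big(c_s,\ \ \frac{e_s}{\lambda},\ \ \mathbf 1_{y_{s+1}}\otimes\frac{\nu\,e_{s+1}}{q_{s+1}\lambda}\Big).$$

The last block is zero if $s=L-1$, and $g_s=0$ if $J(y)=0$. Note that $\|g_s\|\le1$.

A **new past feature** at $s$ is defined by drawing, once, a vector $\xi$ of independent uniform signs. On input $u$, the feature extends $u$ to a prefix $y$ of length $L-1$ by sampling from $Q$, and returns $\xi^\top g_s(y)$. It adds to $V_s$ the column $X_s\xi$, where

$$X_s=\sum_u\alpha_s(u)\,\mathbf E_Q[g_s(y)\mid y_{\le s}=u]^\top .$$

**Condition 5.2** For all $1\le s<L$, $\|\Lambda_s^{-1/2}X_s\|_F\le2$.

Let $G(u)=[[J(u)\le B]]$ indicate that the prefix $u$ is fitted well.

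**Proposition 5.1.** *Under conditions 5.1 and 5.2, $\Pr_{y\sim Q}[G(y_{<L})=0]\le\epsilon/4$.*

### 5.3 Features of the Future

Define the unrounded probabilities $R(ub)=Q(u)z_b(u)$, with $R=1$ on the empty string. A *check* is a pair $(T,t)$, where $T$ is a test that reads only $y_{\le t}$. We use $3L+1$ checks:

- $(\tau_Q,L)$ and $(1,L)$.
- $([[R(y_{\le t})<0]],\,t)$ for $1\le t\le L$.
- $(T_t,t+1)$ for $0\le t<L$, and $(T_t,t)$ for $1\le t<L$. Here $T_t$ reads the prefix $u$ of length $t$ and returns $G(u)\,\mathrm{sign}\big(\sum_bR(ub)-R(u)\big)$.

Let $\bar c_s$ be the concatenation of $c_{s-1}$ and $c_s$. Given a check $(T,t)$ and $1\le s<t$, a **new future feature** at $s$ is defined by drawing, once, a prefix $u\sim Q$ of length $s$ and a sign vector $\xi$. On input $v$, the feature forms the string $y=uv$ and returns

$$G(y_{<t})\,T(y_{\le t})\;\xi^\top\bar c_s(y_{<t}).$$

It adds to $W_s$ the column $Y_u\xi$, where (suppressing the check in the notation)

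$$Y_u=\sum_v G(y_{<t})\,T(y_{\le t})\,\beta_s(v)\,\bar c_s(y_{<t})^\top .$$

**Condition 5.3** For every check $(T,t)$ and all $1\le s<t$, $\ \Pr_{u\sim Q}\big[\|\Gamma_s^{-1/2}Y_u\|_F>2\big]\le1/M$.

**Proposition 5.2.** *Under conditions 5.1 and 5.3, every check $(T,t)$ satisfies*

$$\Big|\sum_{|y|=t}G(y_{<t})\,T(y)\,\big(P(y)-R(y)\big)\Big|\le\zeta .$$

Together, the two propositions control the gap.

**Theorem 5.1.** *Under conditions 5.1, 5.2 and 5.3, the gap of $Q$ is at most $\epsilon$.*

## 6 The Estimation Algorithm

Figure 2 alternates between estimating moments and adding features. It uses $K=\lceil K_0Lr\log(2Ldr/\epsilon)\rceil$ rounds, for a sufficiently large absolute constant $K_0$.

> **Input:** samples from $P$; a critic; $r$, $\epsilon$, $\delta$. **Output:** a model $Q$.
>
> Start from the constant features and repeat the next two steps $K$ times.
>
> **[Method of Moments]** Estimate every $H_s$ and $H_{s,b}$ from fresh samples. Use enough samples that all errors are at most $\eta$ with probability $1-1/(8K)$. Record the resulting model $Q$.
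>
> **[New Features]** For each $1\le s<L$, add one new past feature. For each check $(T,t)$ and each $1\le s<t$, add $M$ independent new future features.
>
> **[Selection]** Perform $\lceil\log_2(2/\delta)\rceil$ independent runs of the above. Estimate the gaps of all recorded models by sampling, so that all errors are at most $\epsilon/2$ with probability $1-\delta/2$. Return the model with the smallest estimate.

Figure 2: The estimation algorithm.

A feature always refers to the model of the round that created it. That model is a table of numbers, so no feature calls another feature, and the cost of evaluation does not compound across rounds. Feature values and tables can be rounded to polynomially many bits within the tolerance $\eta$. Figure 1 then runs in exact rational arithmetic.

We can now state the general result.

**Theorem 6.1.** *Let $P$ have rank at most $r$, and fix any critic. The algorithm in figure 2 uses $\mathrm{poly}(L,d,r,1/\epsilon,\log(1/\delta))$ time, samples and test runs. With probability at least $1-\delta$, it returns a model $Q$ with*

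$$\big|\mathbf E_P[\tau_Q]-\mathbf E_Q[\tau_Q]\big|\le2\epsilon .$$

*The model has size $\mathrm{poly}(L,d,r,1/\epsilon)$. Its conditional probabilities are at least $\nu$, and can be computed in polynomial time without the critic.*

## 7 Applications

We first apply the theorem to sequence labeling. A *teacher* is any fixed, possibly randomized map from $[n]^N$ to $[l]^N$, with independent randomness in each call. Let $\mu_i(x)\in\mathbb R^l$ be the true posterior distribution of $a_i$ given $x$. Let $\tilde a_i$ be the teacher's $i$'th label on $x$, and let $\tilde\mu_i(x)$ be its distribution.

**Theorem 7.1.** *Suppose we are given $l,m,n$, independent labeled sequences of length $N$ from an arbitrary R-HMM of that size, and query access to an arbitrary teacher. In time $\mathrm{poly}(l,m,n,N,1/\epsilon,\log(1/\delta))$, with probability at least $1-\delta$, we can construct:*

*(a) estimates $\hat\mu_i$ such that, for every $i\in[N]$,*

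$$\mathbf E\|\hat\mu_i(x)-\mu_i(x)\|^2\le\mathbf E\|\tilde\mu_i(x)-\mu_i(x)\|^2+\epsilon;$$

*(b) a tagger $\hat a$ such that, for every $i\in[N]$,*

$$\Pr[\hat a_i(x)\ne a_i]\le\Pr[\tilde a_i\ne a_i]+\epsilon .$$

*Here $(a,x)$ is a new sequence from the R-HMM. Both outputs run in polynomial time without the teacher.*

An *annotator* is a teacher that samples from $p(a|x)$ whenever $p(x)>0$. Its answers on other inputs are unrestricted.

**Corollary 7.1.** *Given unlabeled sequences of length $N$ from an arbitrary R-HMM of known size, and query access to an annotator, we can construct a stand-alone tagger whose error at every position is within $\epsilon$ of the Bayes error. The time bound and success probability are as in theorem 7.1.*

These results cannot hold for labeled samples alone unless parity with noise is easy. Take $l=n=2$ and $m=4N$, and let the hidden state store the position, the current bit, and the running parity over a secret set of positions. Then $x$ can be made uniform, with $a_N$ a noisy parity of $x$ and all other labels constant.

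Nor can one expect label queries to yield the whole R-HMM. If all labels are constant, the annotator is useless, while $p(x)$ can still encode a noisy parity. The algorithm therefore learns to tag even when the model itself remains hard to learn.

Our second application is to language models.

**Theorem 7.2.** *Let $P$ have rank at most $r$, and let $\tilde P$ be any distribution whose probabilities $\tilde P(y)$ we can query. From samples of $P$, in time $\mathrm{poly}(L,d,r,1/\epsilon,\log(1/\delta))$, we can construct a stand-alone model $Q$ such that, with probability at least $1-\delta$,*

$$\mathrm{KL}(P\,\|\,Q)\le\mathrm{KL}(P\,\|\,\tilde P)+\epsilon .$$

The teacher $\tilde P$ need not have low rank or be close to $P$.

## 8 Conclusion

The features of a moment-based learner are needed only during training, so they can be built from calls to a teacher. We have shown how to build them automatically. For data from any R-HMM, labeled samples and queries suffice to match any tagger in polynomial time, and an annotator that samples from the posterior suffices to approach the Bayes error. Whether a version of the method is practical remains open.

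## Appendix

*Proof of proposition 3.1.* Let $\mathcal F_t$ be the span of the functions $v\mapsto P(uv)$ over prefixes $u$ of length $t$. Among the conditional distributions $P(\cdot|u)$ with $P(u)>0$, choose a basis of $\mathcal F_t$ with the largest absolute determinant. By Cramer's rule, each such conditional distribution has coordinates in $[-1,1]$.

Let $\alpha_t(u)$ be the coordinates of $v\mapsto P(uv)$, so that $\|\alpha_t(u)\|\le rP(u)$. Let $\beta_t(v)$ list the values of the basis distributions at $v$, so that $\sum_v\|\beta_t(v)\|_1\le r$.

The map $F\mapsto F(b\,\cdot)$ sends $\mathcal F_{t-1}$ into $\mathcal F_t$. Let $A_{t,b}$ be its matrix. It sends $P(\cdot|u)$ to $P(b|u)P(\cdot|ub)$, so its entries lie in $[-1,1]$ and its norm is at most $r$. The three identities hold by construction. Pad with zeros to dimension $r$. □

*Proof of proposition 5.1.* Fix $y$ of length $L-1$ with $J=J(y)>0$. Terms containing $e_L$ are read as zero. Setting the gradient of the objective to zero gives

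$$\lambda^2c_s=\hat H_s^\top e_s-\hat H_{s+1,y_{s+1}}^\top e_{s+1}/q_{s+1}.\tag{2}$$

Take the inner product with $c_s$ and sum over $s$. By the definition of $e_s$, the right side becomes $-\sum_s\|e_s\|^2+e_1^\top\hat H_{1,y_1}/q_1$. Hence

$$\lambda^2J^2=e_1^\top\hat H_{1,y_1}/q_1.\tag{3}$$

Define vectors in $\mathbb R^r$ by

$$\rho_s=\frac1{\lambda^2J}\Big(W_se_s-A_{s+1,y_{s+1}}^\top W_{s+1}e_{s+1}/q_{s+1}\Big).$$

Since $A_{s+1,y_{s+1}}\alpha_s(y_{\le s})=\alpha_{s+1}(y_{\le s+1})$ and $Q(y_{\le s})q_{s+1}=Q(y_{\le s+1})$, the following sum telescopes:

$$\sum_{s=1}^{L-1}\frac{\rho_s^\top\alpha_s(y_{\le s})}{Q(y_{\le s})}=\frac{e_1^\top W_1^\top\alpha_1(y_1)}{\lambda^2Jq_1}=\frac{e_1^\top H_{1,y_1}}{\lambda^2Jq_1}.$$

By Eq. (3) and $\|e_1\|\le\lambda J$, the right side is within $\eta/(\nu\lambda)\le1$ of $J$. Therefore

$$J(y)\le1+\sum_{s=1}^{L-1}\frac{\rho_s^\top\alpha_s(y_{\le s})}{Q(y_{\le s})}.\tag{4}$$

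This also holds when $J(y)=0$, if we set $\rho_s=0$.

Next we express $\rho_s$ through $g_s$. Write the blocks of $g_s$ as $g^{(1)}$, $g^{(2)}$ and $(g^{(3)}_b)_b$. Then

$$\rho_s=\frac1\lambda\Big(W_sg^{(2)}-\frac1\nu\sum_bA_{s+1,b}^\top W_{s+1}g^{(3)}_b\Big).$$

This linear map of $g_s$ does not depend on $y$, and its norm is at most $2drU/(\nu\lambda)=1/\kappa$. By Eq. (1) and Eq. (2),

$$V_s^\top\rho_s=g^{(1)}+\frac1\lambda\Big((H_s-\hat H_s)^\top g^{(2)}-\frac1\nu\sum_b(H_{s+1,b}-\hat H_{s+1,b})^\top g^{(3)}_b\Big).$$

The right side is also a fixed linear map of $g_s$, with norm at most $1+2d\eta/(\nu\lambda)=2$. So the stacked vector $(V_s^\top\rho_s,\ \kappa\rho_s)$ equals $Z'_sg_s$ for a fixed matrix $Z'_s$ of norm at most 3.

Let $Z_s=\Lambda_s^{-1/2}\,[\,V_s\ \ \kappa I\,]\,Z'_s$. Then $Z_sg_s=\Lambda_s^{1/2}\rho_s$. The matrix $\Lambda_s^{-1/2}[\,V_s\ \ \kappa I\,]$ has $r$ orthonormal rows, so $\|Z_s\|_F\le3\sqrt r$.

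Now average over $y\sim Q$. The denominator in Eq. (4) cancels the probability of the prefix:

$$\mathbf E_Q\Big[\frac{\rho_s^\top\alpha_s(y_{\le s})}{Q(y_{\le s})}\Big]=\sum_u\alpha_s(u)^\top\Lambda_s^{-1/2}Z_s\,\mathbf E_Q[g_s\mid u]=\mathrm{tr}\big(Z_s^\top\Lambda_s^{-1/2}X_s\big)\le6\sqrt r .$$

The last step uses condition 5.2. Thus $\mathbf E_Q[J]\le1+6L\sqrt r\le7Lr\le\epsilon B/4$, and Markov's inequality finishes the proof. □

*Proof of proposition 5.2.* Fix a check $(T,t)$. For a string $y$, take $c_s$ and $e_s$ from the fit on $y_{<t}$. Only strings with $G(y_{<t})=1$ contribute. For these, $\|c_s\|\le B$, $\|\bar c_s\|\le2B$ and $\|e_s\|\le\lambda B$.

For $1\le s<t$, define

$$\omega_s=A_{s,y_s}V_{s-1}c_{s-1}/q_s-V_sc_s=F_u\,\bar c_s,\qquad F_u=[\,A_{s,y_s}V_{s-1}/q_s\ \ \ {-V_s}\,].$$

The matrix $F_u$ depends only on $u=y_{\le s}$, although $\bar c_s$ also depends on later symbols. Condition 5.1 and Eq. (1) give

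$$\|F_u\|_F\le C,\qquad \|W_s^\top\omega_s\|\le\|e_s\|+2\eta B/\nu\le2\lambda B.\tag{5}$$

The vectors $\hat\alpha_s=Q(y_{\le s})V_sc_s$ satisfy $\hat\alpha_0=\alpha_0$ and $\hat\alpha_s=A_{s,y_s}\hat\alpha_{s-1}-Q(y_{\le s})\,\omega_s$. Therefore

$$\alpha_{t-1}(y_{<t})-\hat\alpha_{t-1}=\sum_{s=1}^{t-1}Q(y_{\le s})\,A_{t-1,y_{t-1}}\cdots A_{s+1,y_{s+1}}\,\omega_s.\tag{6}$$

Let $w=\sum_v\beta_t(v)$, which is the first column of $W_t$. For $|y|=t$ we have $P(y)=w^\top A_{t,y_t}\alpha_{t-1}(y_{<t})$. Put $R'(y)=w^\top A_{t,y_t}\hat\alpha_{t-1}$. This is $R(y)$ with $H_{t,y_t}$ in place of $\hat H_{t,y_t}$ in the prediction step. Replacing $R$ by $R'$ thus changes the sum in the proposition by at most $d\eta B\le\zeta/4$.

Apply $w^\top A_{t,y_t}$ to Eq. (6) and use the recursion for $\beta$. This gives

$$\sum_{|y|=t}G\,T\,(P-R')=\sum_{s=1}^{t-1}\ \sum_{|u|=s}Q(u)\,S_u,\qquad S_u=\sum_vG\,T\;\beta_s(v)^\top\omega_s,\tag{7}$$

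where in $S_u$ the quantities $G$, $T$ and $\omega_s$ are evaluated on $y=uv$. We always have $|S_u|\le2rCB$.

For a better bound, insert $I=\Gamma_s^{-1}W_sW_s^\top+\theta^2\Gamma_s^{-1}$ between $\beta_s(v)^\top$ and $\omega_s$:

$$S_u=\sum_vG\,T\;\beta_s(v)^\top\Gamma_s^{-1}W_s\,(W_s^\top\omega_s)+\theta^2\,\mathrm{tr}\big(F_u^\top\Gamma_s^{-1}Y_u\big).$$

We have $\|\Gamma_s^{-1}W_s\|\le1/(2\theta)$ and $\|\Gamma_s^{-1/2}\|\le1/\theta$. With Eq. (5), it follows that

$$|S_u|\le r\lambda B/\theta+\theta C\,\|\Gamma_s^{-1/2}Y_u\|_F .$$

Use this bound when the last norm is at most 2, and the bound $2rCB$ otherwise. By condition 5.3,

$$\sum_uQ(u)|S_u|\le\frac{r\lambda B}{\theta}+2\theta C+\frac{2rCB}{M}\le\frac{3\zeta}{4L}.$$

Sum over $s$ in Eq. (7) and add the $\zeta/4$ from replacing $R$. □

*Proof of theorem 5.1.* Let $\Delta_0=0$ and $\Delta_t=\sum_{|y|=t}G(y_{<t})|R(y)-Q(y)|$. Fix $0\le t<L$, and let $u$ range over prefixes of length $t$.

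Since $P\ge0$, proposition 5.2 applied to the negativity check at $t+1$ gives

$$\sum_uG(u)Q(u)\,\|z^-(u)\|_1\le\zeta .$$

Next subtract the bounds for the checks $(T_t,t+1)$ and $(T_t,t)$. Because $G(u)\le G(u_{<t})$, the terms in $P$ cancel, leaving

$$\sum_uG(u)\Big|\sum_bR(ub)-R(u)\Big|\le2\zeta .$$

For $t=0$ the second check is not needed, since $P=R=1$ on the empty string. By the triangle inequality,

$$\sum_uG(u)Q(u)\Big|\sum_bz_b(u)-1\Big|\le2\zeta+\Delta_t .$$

For any vector $z$,

$$\|z-\bar z\|_1\le\|z^-\|_1+\big|\|z^+\|_1-1\big|\le2\|z^-\|_1+\Big|\sum_bz_b-1\Big| .$$

Adding the rounding error yields $\Delta_{t+1}\le\Delta_t+4\zeta+4d\nu$. Hence $\Delta_L\le\epsilon/8$.

Write $G=G(y_{<L})$. For both $T=\tau_Q$ and $T=1$, proposition 5.2 now gives

$$\big|\mathbf E_P[GT]-\mathbf E_Q[GT]\big|\le\zeta+\Delta_L\le\epsilon/4 .$$

By proposition 5.1, $\Pr_Q[G=0]\le\epsilon/4$. The case $T=1$ then shows that $\Pr_P[G=0]\le\epsilon/2$. The case $T=\tau_Q$ bounds the gap by $\epsilon/4+\epsilon/4+\epsilon/2=\epsilon$. □

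*Proof of theorem 6.1.* Consider one run of $K$ rounds.

*Sizes.* Each position has at most $2K$ past features and at most $1+(3L+1)MK\le5LMK$ future features. So $g_s$ has dimension at most $D$, and past features are bounded by $\sqrt D$. Future features are bounded by $4B\sqrt K\le D$. This confirms the bounds in section 5.1.

By Hoeffding's inequality, polynomially many samples suffice in each round and in the selection step. Evaluating a feature takes polynomial time and at most one test run. The claims about time and size follow.

*Condition 5.1.* All moment estimates are accurate with probability at least $7/8$. Each column of $V_s$ has expected squared norm at most $r^2$, because $\mathbf E_\xi\|X_s\xi\|^2=\|X_s\|_F^2\le r^2$ and the constant feature's column has norm at most $r$. By Markov's inequality, $\sum_s\|V_s\|_F^2\le16LKr^2$ at the end of the run with probability at least $7/8$. So with probability at least $3/4$, condition 5.1 holds in every round.

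*Conditions 5.2 and 5.3.* Call a round *unsettled* if one of these conditions fails. This is determined before the round's new features are drawn.

For any matrix $Z$ and uniform signs $\xi$, we have $\mathbf E\|Z\xi\|^2=\|Z\|_F^2$ and $\mathbf E\|Z\xi\|^4\le3\|Z\|_F^4$. The Paley–Zygmund inequality gives

$$\Pr\big[\|Z\xi\|^2\ge\|Z\|_F^2/2\big]\ge1/12 .$$

Adding a column $v$ to $V_s$ multiplies $\det\Lambda_s$ by $1+\|\Lambda_s^{-1/2}v\|^2$, and likewise for $W_s$ and $\Gamma_s$. In particular, no determinant ever decreases.

If condition 5.2 fails at $s$, then $\det\Lambda_s$ at least doubles with probability at least $1/12$. If condition 5.3 fails at $s$, then with probability at least $1-1/e>1/2$, one of the $M$ sampled prefixes has $\|\Gamma_s^{-1/2}Y_u\|_F>2$. So $\det\Gamma_s$ at least doubles with probability at least $1/24$.

Since $\kappa\le\theta$, the numbers $\det(\Lambda_s/\kappa^2)$ and $\det(\Gamma_s/\theta^2)$ always lie between 1 and $(1+U^2/\kappa^2)^r$. The total number of doublings is thus at most $2Lr\log_2(1+U^2/\kappa^2)$. The expected number of unsettled rounds is at most 24 times this, which is

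$$O\big(Lr\log(2LdrK/\epsilon)\big).$$

For large enough $K_0$ this is at most $K/4$. So with probability at least $3/4$, some round satisfies both conditions.

*Conclusion.* With probability at least $1/2$, all three conditions hold in some round, and by theorem 5.1 its model has gap at most $\epsilon$. At least one of the independent runs contains such a model with probability $1-\delta/2$. If the selection estimates are also accurate, the returned model has gap at most $2\epsilon$. □

*Proof of theorem 7.1.* Fix $i$, and let $P$ be the distribution of $x_1\dots x_N\,a_i$. We apply theorem 6.1 once for each part, with $L=N+1$, $d=\max(n,l)$, $r=l^2m$, accuracy $\epsilon/8$ and failure probability $\delta/(2N)$. For a model $Q$, let $q(x)=Q(\cdot|x)$ be its distribution of the last symbol.

(a) On the string $xa$, the test calls the teacher once on $x$ and returns

$$\tau_Q=\tfrac12\big(\mathbf 1_a-q(x)\big)^\top\big(\mathbf 1_{\tilde a_i}-q(x)\big)\in[-1,1].$$

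The teacher's answer is independent of $a$ given $x$. Hence $\mathbf E_Q[\tau_Q]=0$ and $\mathbf E_P[\tau_Q]=\frac12\mathbf E[(\mu_i-q)^\top(\tilde\mu_i-q)]$. Also

$$\|\mu_i-q\|^2-\|\mu_i-\tilde\mu_i\|^2=2(\mu_i-q)^\top(\tilde\mu_i-q)-\|\tilde\mu_i-q\|^2 .$$

The expectation of the left side is therefore at most $4\,\mathbf E_P[\tau_Q]\le\epsilon$. Set $\hat\mu_i=q$.

(b) Let $\hat a_i(x)$ be the most probable label under $q(x)$, and use the test

$$\tau_Q=[[\tilde a_i=a]]-[[\hat a_i(x)=a]] .$$

The rule $\hat a_i$ is Bayes optimal under $Q$, so $\mathbf E_Q[\tau_Q]\le0$. Hence $\mathbf E_P[\tau_Q]\le\epsilon$, which is the claim. □

*Proof of corollary 7.1.* One call to the annotator turns an unlabeled sample into a labeled one. Since $\tilde\mu_i=\mu_i$ almost surely, theorem 7.1(a) with accuracy $\epsilon^2/2$ gives $\mathbf E\|\hat\mu_i-\mu_i\|^2\le\epsilon^2/2$. Given $x$, predicting the most probable label under $\hat\mu_i$ loses at most $\sqrt2\,\|\hat\mu_i-\mu_i\|$ relative to the Bayes rule. By Jensen's inequality, the expected loss is at most $\epsilon$. □

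*Proof of theorem 7.2.* Apply theorem 6.1 with an accuracy $\epsilon'$ to be chosen. Let $\nu$ be the corresponding constant and let $\ell=L\log(1/\nu)$. Use the test

$$\tau_Q(y)=\frac1\ell\max\Big\{\log\frac{\tilde P(y)}{Q(y)},\ -\ell\Big\}.$$

It lies in $[-1,1]$ because $Q(y)\ge\nu^L$. By Jensen's inequality,

$$\ell\,\mathbf E_Q[\tau_Q]\le\mathbf E_Q\log\big(\tilde P/Q+e^{-\ell}\big)\le\log(1+e^{-\ell})\le\nu .$$

Hence

$$\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|\tilde P)=\mathbf E_P\log(\tilde P/Q)\le\ell\,\mathbf E_P[\tau_Q]\le\nu+2\ell\epsilon'.$$

Since $\nu\le\epsilon'$ and $\ell=O(L\log(2Ld/\epsilon'))$, an inverse-polynomial choice of $\epsilon'$ makes this at most $\epsilon$. □
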